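# Design of survivable networks with few highly connected nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the survivable network design problem in undirected graphs when all nodes must be connected but only a few have a connectivity type greater than one. A polynomial algorithm was known for two such nodes. We prove that, for every fixed number of such nodes and every fixed bound on the types, the edge and node versions can be solved exactly in deterministic polynomial time, for arbitrary rational weights. For types in {0, 1, 2, 3}, this completes the classification of the problem according to which types occur a bounded number of times. The main step is a polynomial algorithm, for fixed $k$, that finds a minimum weight spanning forest with $k$ trees, each containing a prescribed pair of nodes. The exponents depend on the fixed parameters and are very large.

*Keywords:* survivable networks; low connectivity; spanning forest; disjoint paths; matroid intersection; polynomial algorithm

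## 1. Introduction

A telecommunication network has to reach all its customers, while protection against failures is often reserved for a handful of centers. Without protected centers, the cheapest network is a minimum spanning tree. When all nodes are protected, the design problem is NP-hard. This paper deals with the situation in between.

### 1.1. The survivable network design problem

We use the model of Grötschel et al. (1995). The input is an undirected graph $G=(V,E)$ with rational edge weights $c$ and a nonnegative integer *type* $r(v)$ for each node. One seeks a minimum weight subgraph in which any two nodes $s,t$ are joined by $\min\{r(s),r(t)\}$ disjoint paths. The problem is denoted by ESNDP for edge-disjoint paths and by NSNDP for internally node-disjoint paths. We call a node *special* if its type is at least 2.

Almathkour et al. (2025) study the ESNDP with types in $\{0,1,2,3\}$, motivated by centers of unequal importance. In their experiments, instances with mixed types are much harder than uniform ones. We ask which mixtures of types can be solved in polynomial time on arbitrary graphs.

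### 1.2. Our contributions

**Theorem 1.** *Fix integers $q$ and $\bar r$. The ESNDP and the NSNDP can be solved in deterministic polynomial time when all types are at most $\bar r$, at most $q$ nodes are special, and at most $q$ nodes have type 0.*

The number of nodes of type 1 is unrestricted.

**Corollary 1.** *Fix $n_0,\dots,n_3\in\mathbb N\cup\{\infty\}$, and consider the instances with types in $\{0,1,2,3\}$ and at most $n_i$ nodes of type $i$. If $n_2$, $n_3$ and $\min\{n_0,n_1\}$ are finite, then the ESNDP, the NSNDP and the separation problems for their polytopes are polynomial. Otherwise both design problems are NP-hard.*

The new case is $n_1=\infty$. We derive it from the following result.

**Theorem 2.** *Fix $k$. Given an undirected graph with rational edge weights and $k$ disjoint pairs of nodes $\{s_i,t_i\}$, where $s_i=t_i$ is allowed, one can find in deterministic polynomial time a minimum weight spanning forest with exactly $k$ trees, the $i$th containing $s_i$ and $t_i$, or decide that none exists.*

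### 1.3. Literature review and related works

Kerivin and Mahjoub (2005) survey the problem. Jain (2001) gives a 2-approximation for the ESNDP. For types in $\{1,2\}$, Kerivin and Mahjoub (2002) separate the partition inequalities in polynomial time.

The closest work on our problem is that of Arkin and Hassin (2008). They solve the case of two special nodes of arbitrary type, all other nodes having type 1. For some larger sets of special nodes they give approximation algorithms with metric weights; see also the account of Feldmann et al. (2022). To our knowledge, no exact polynomial algorithm was known even for three nodes of type 2.

The closest work in method is that of Zhao and Xiao (2026), who find $k$ disjoint paths of minimum total length in polynomial time for fixed $k$. Their problem is a special case of Theorem 2: add a node $z$, join it to all nodes at weight zero, and add the pair $\{z,z\}$. They keep one cheapest partial solution for each region defined by distances, and use graph minors to bound the description of the regions. Our algorithm has the same outline.

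The additional difficulty is that the nodes off the paths must be connected too. The cost of doing so depends on all the paths at once, so the objective is not a sum of edge lengths. We replace distances by potentials from matroid intersection, and control rerouting at all levels of the minimum spanning tree simultaneously.

### 1.4. Organization of the paper

Section 2 derives Theorem 1 and Corollary 1 from Theorem 2. Section 3 studies the cost of completing paths to a spanning forest. Section 4 describes the structure of an optimal solution, and Section 5 gives the algorithm. Section 6 contains concluding remarks. Two graph-theoretic lemmas are proved in the Appendix.

### 1.5. Notations

Let $n=|V|$. We write $E(U)$ for the set of edges with both ends in $U$, and $X+x$, $X-x$ for adding and removing an element.

A *linkage* $L$ is a union of $|L|$ node-disjoint paths, where a path may be a single node. It is a linkage *for* a list of pairs if its paths join these pairs. It goes *from $X$ to $Y$* if $|X|=|Y|=|L|$ and each path joins $X$ to $Y$. We say that $L$ *revisits* a node set $C$ if the subgraph $L[C]$ of $L$ induced by $C$ has at least two components.

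## 2. Formulation as a spanning forest problem

Let $H$ be a graph with a set $R$ of terminals. A node is *principal* if it is in $R$ or has degree at least 3. A *thread* is a path between principal nodes with no principal node in its interior.

**Lemma 1.** *Suppose $2\le |R|\le q$ and the nodes of $R$ have types in $\{1,\dots,\bar r\}$. If $H$ has no isolated node and is edge-minimal for the node-disjoint path requirements within $R$, then $H$ is a union of threads, whose number is bounded in terms of $q$ and $\bar r$.*

*Proof.* See Appendix A.1. □

*Proof of Theorem 1, assuming Theorem 2.* We buy all edges of negative weight and reset their weight to zero. We guess which nodes of type 0 lie in the component of the solution that contains the other nodes. These get type 1, and the remaining ones are deleted.

The ESNDP reduces to the NSNDP as follows. Create a node $(v,e)$ of type 1 for each incidence of a node $v$ and an edge $e$. Put a clique of weight zero on $v$ and the nodes $(v,e)$. Replace $e=uv$ by an edge of the same weight between $(u,e)$ and $(v,e)$. Edge-disjoint paths then correspond to internally node-disjoint paths.

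For the NSNDP, let $R$ be the set of special nodes. If $|R|\le1$, a minimum spanning tree is optimal. Otherwise, some optimal solution consists of a connected graph $H$ as in Lemma 1, together with a forest attaching the other nodes to $H$.

Enumerate the possible principal nodes of $H$ and the first and last edge of each thread. Keep the guesses whose pattern of threads satisfies the requirements within $R$. Form a pair $\{v,v\}$ for each principal node $v$, and a pair from the first and last interior nodes of each thread that has an interior. Apply Theorem 2 to these pairs and add the guessed edges.

The result is connected and spanning and realizes the guessed pattern, so it is feasible. For the correct guess it is optimal. □

*Proof of Corollary 1.* If $n_0,n_2,n_3$ are finite, apply Theorem 1. If $n_1,n_2,n_3$ are finite, take for $R$ all nodes of positive type. The same enumeration leaves a minimum length disjoint paths problem, which is solved by Zhao and Xiao (2026). Separation follows from optimization (Grötschel et al., 1988).

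The other cases contain the Steiner tree problem or the 2- or 3-connected spanning subgraph problem, which are NP-hard in both versions (Garey and Johnson, 1979). □

The rest of the paper proves Theorem 2. We may assume that $k\ge2$ and, by adding expensive edges, that $G$ is connected. All feasible forests have $n-k$ edges. By shifting, scaling and perturbing, we may therefore assume that the weights are positive integers and that distinct edge sets have distinct weights. This keeps the input size polynomial. We assume that the instance is feasible; otherwise the algorithm will find no solution.

## 3. Clusters and potentials

### 3.1. The cost of a linkage

Let $T_0$ be the minimum spanning tree of $G$. For $t\ge0$, a *$t$-cluster* is a component of the graph formed by the edges of weight at most $t$. Any two clusters are disjoint or nested. Let $\lambda(C)$ be the least weight of an edge leaving the cluster $C$. The graph $T_0[C]$ is connected, and its edges have weight less than $\lambda(C)$.

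A *$t$-run* of a linkage $L$ is a component of $L$ after deletion of its edges of weight greater than $t$. Put
$$\nu_t(L)=\sum_{C\ t\text{-cluster}}\big(\text{number of $t$-runs of $L$ in }C-1\big)^+ .$$
If $L$ lies in an $\alpha$-cluster, let
$$\gamma_\alpha(L)=\int_0^\alpha\nu_t(L)\,dt+\sum_{e\in L}(c(e)-\alpha)^+ .$$
This function is nonnegative and superadditive over node-disjoint unions. It does not increase when an end node of a path is deleted, and it vanishes on a path of $T_0$. We write $\gamma$ for $\gamma_\alpha$ with $\alpha=\max_e c(e)$.

Let $L\ne\emptyset$ lie in an $\alpha$-cluster $C$. The cheapest spanning forest of $G[C]$ that contains $L$ and has one tree per path is obtained by Kruskal's algorithm, after identifying all nodes of $L$. It adds only edges of $T_0$. For $t<\alpha$, the number of added edges of weight greater than $t$ is the number of $t$-clusters in $C$ that miss $L$. The number of such edges in $L$ is the number of $t$-runs minus $|L|$. Integrating over $t$, the forest has weight
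$$\gamma_\alpha(L)-\alpha|L|+\text{a constant depending only on }C\text{ and }\alpha. \tag{1}$$

Thus Theorem 2 asks for a linkage for the given pairs that minimizes $\gamma$. The optimal linkage $L^*$ and its forest $F^*$ are unique. Kruskal's algorithm also gives the following property.

**(P)** In a $t$-cluster $C$, the edges of $F^*$ of weight at most $t$ form a spanning forest of $C$. It has one tree for each $t$-run of $L^*$ in $C$, or a single tree if there is no such run.

### 3.2. Exchanges and potentials

Fix an $\alpha$-cluster $C$. For $X,Y\subseteq C$ of equal size, let $\omega(X,Y)$ be the minimum of $\gamma_\alpha$ over the linkages from $X$ to $Y$ in $G[C]$, or $\infty$ if there is none.

An *$(X,Y)$-forest* is a spanning forest of $G[C]$ in which each tree has exactly one node of $X$ and one of $Y$. These forests are the common bases of the graphic matroids of $G[C]/X$ and $G[C]/Y$. By (1), $\omega(X,Y)$ can be computed by weighted matroid intersection.

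**Lemma 2.** *Let $\sigma=\omega(X_0,Y_0)+\omega(X_1,Y_1)$ be finite, $X_0\neq\emptyset$, $|X_1|\ge2$ and $z\in Y_1\setminus Y_0$. Then one of the following holds.*

1. *For some $x\in X_1\setminus X_0$, $\ \omega(X_0+x,Y_0+z)+\omega(X_1-x,Y_1-z)\le\sigma$.*
2. *For some $y\in Y_0\setminus Y_1$, $\ \omega(X_0,Y_0-y+z)+\omega(X_1,Y_1-z+y)\le\sigma$.*

*Proof.* Let $\mathcal L$ be the Laplacian of $G[C]$ with conductances $\xi^{c(e)}$, where $\xi$ is an indeterminate. By the all minors matrix tree theorem (Chaiken, 1982), the minor obtained by deleting rows $X$ and columns $Y$ is $\sum_F\pm\xi^{c(F)}$, summed over the $(X,Y)$-forests. No terms cancel, so its order at $\xi=0$ is the least weight of such a forest.

Up to sign, this minor is a maximal minor of the matrix $[\,I\mid\mathcal L\,]$. Apply the Grassmann–Plücker identity to the two maximal minors given by $(X_0,Y_0)$ and $(X_1,Y_1)$, exchanging column $z$ of $\mathcal L$. Taking orders and using (1) gives the result. This is the valuated matroid exchange of Dress and Wenzel (1992). □

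**Lemma 3.** *Let $|X|=|Y|=j\ge1$, let $L$ attain $\omega(X,Y)$, and let $A\subseteq C\setminus X$. One can compute in polynomial time a function $p:C\to\mathbb R\cup\{\infty\}$, such that $p-\alpha$ depends only on $C,X,Y,A$, with the following properties.*

(a) *$p(z)\ge\min_{u\in A}\omega(X+u,Y+z)-\omega(X,Y)$ for $z\in C\setminus Y$.*

(b) *If $u\in A$ lies in a cluster $D$ that misses $L$, then $p(u)\le\alpha-\lambda(D)$.*

(c) *For each real $s$ there is a set $M_s$, with $X\subseteq M_s\subseteq V(L)$ and $|M_s|\le2j$, for which the following holds. If $ab\in E(C)$, $p(a)\le s<p(b)$, and $D$ is a cluster that contains $b$ and misses $M_s$, then*
$$s<p(a)+c(ab)-\lambda(D).$$

*In particular, a cluster $D\subseteq C$ that misses $M_s$ is contained in $\{p\le s\}$ or in $\{p>s\}$.*

*Proof.* Let $T$ be the cheapest $(X,Y)$-forest; it contains $L$. Let $T_X(v)$ and $T_Y(v)$ be the edge sets of the paths of $T$ from $v$ to $X$ and to $Y$. They differ only in edges of $L$. For $e=ab\notin T$, put $\Gamma_X(e)=T_X(a)\triangle T_X(b)$ and $\Gamma_Y(e)=T_Y(a)\triangle T_Y(b)$. With $e$, these sets form the fundamental circuits of $e$ in the two matroids.

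Consider the sequences $f_0,e_1,f_1,\dots,e_l,f_l$ with $e_i\notin T$, such that $f_0\in T_X(u)$ for some $u\in A$, $f_{i-1}\in\Gamma_Y(e_i)$ and $f_i\in\Gamma_X(e_i)$. The *value* of such a sequence is $\sum_{i=1}^l(c(e_i)-c(f_{i-1}))$. Since $T$ is optimal, the weight splitting theorem of Frank (1981) implies that every closed alternating sequence has nonnegative value. For $f\in T$, let $h(f)$ be the least value of a sequence ending in $f$, and set
$$p(v)=\alpha+\min\{h(f)-c(f):f\in T_Y(v)\}.$$
Empty minima are $\infty$.

(a) Take a sequence from $u\in A$ to $f\in T_Y(z)$. Add an element $e_0$ that joins $u$ to $X$ in the first matroid and $z$ to $Y$ in the second. The new common bases are the $(X+u,Y+z)$-forests together with $e_0$.

By (1), $T$ remains optimal whenever $c(e_0)\ge\alpha+\omega(X,Y)-\omega(X+u,Y+z)$. The element $e_0$ closes the sequence. So the value of the sequence, plus $c(e_0)-c(f)$, is nonnegative for every such $c(e_0)$. This proves (a).

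(b) The first edge $f$ leaving $D$ on the path from $u$ to $X$ is not in $L$. Hence $f\in T_Y(u)$, $h(f)\le0$ and $c(f)\ge\lambda(D)$.

(c) Root $T$ at $X$. We first show that
$$h(f')\le h(f)\quad\text{whenever } f' \text{ is an ancestor edge of } f. \tag{2}$$
We prove, by induction on $l$, that $h(f')$ is at most the value of any sequence ending in $f$. This is clear if $l=0$ or $f'\in\Gamma_X(e_l)$. Otherwise, both ends of $e_l$ lie below $f'$, and $\Gamma_X(e_l)=\Gamma_Y(e_l)$ is the path between them. Then $f_{l-1}$ lies below $f'$, and $c(e_l)\ge c(f_{l-1})$ by optimality. The induction hypothesis applies to the shorter sequence.

Next, if $e=ab$, $p(a)<p(b)$ and $f'\in T_X(b)$, then
$$\alpha+h(f')\le p(a)+c(e). \tag{3}$$
Indeed, let $f\in T_Y(a)$ attain $p(a)$. Then $f\notin T_Y(b)$, and there are three cases.

- If $e\in T$, then $f=e$, and (2) gives (3).
- If $e\notin T$ and $f'\notin T_X(a)$, extend the best sequence for $f$ by $e,f'$.
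- If $e\notin T$ and $f'\in T_X(a)$, then $f$ lies on the path of $T$ between $a$ and $b$, which is below $f'$. So $c(f)\le c(e)$, and (2) gives (3).

The function $p$ is nondecreasing along each path of $L$, and it is infinite on $Y$. Let $M_s$ consist of $X$ and the first node with $p>s$ on each path.

Suppose that (c) fails. Let $f'$ be the first edge leaving $D$ on the path from $b$ to $X$. Since $c(f')\ge\lambda(D)$, (3) gives $\alpha+h(f')-c(f')\le s$. Hence $f'\notin T_Y(b)$. So $f'\in L$, and its end nearer to $X$ has $p\le s$.

The path from $b$ to $X$ therefore enters $L$ at a node $b'\in D$. We have $T_Y(b')\subseteq T_Y(b)$, so $p(b')>s$. The part of $L$ between $f'$ and $b'$ lies in $D$ and contains a node of $M_s$, a contradiction.

The last assertion follows by applying (c) to the edges of $T_0[D]$. □

## 4. Structure of the optimal linkage

### 4.1. Beads and rerouting

A *bead* is a maximal cluster that meets $L^*$ and is not revisited by $L^*$. The beads are disjoint and cover $V(L^*)$. Inside a bead, $L^*$ is a path of $T_0$, since replacing it by that path increases no $\nu_t$.

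If an edge $e$ of $L^*$ leaves a bead $D$ at its end $v\in D$, we charge $c(e)-\lambda(D)\geq 0$ to $v$. Let $\mu(S)$ be the total charge on a node set $S$.

An *interval* is a union of consecutive beads on a path of $L^*$. Let $D,D'$ be beads of an interval $Q$, and let $e$ be an edge of $L^*$ between two beads of $Q$. Walking along $Q$ from $D$ shows that
$$\lambda(D')\le\lambda(D)+\mu(Q),\qquad c(e)\le\lambda(D)+\mu(Q). \tag{4}$$

Let $L_1,\dots,L_\ell$ be linkages in one $\alpha$-cluster. Let $\mathcal D$ be the partition of $V$ into the maximal clusters revisited by none of them. We define an *auxiliary graph* $G'$.

- Its nodes are the components of the forests $F^*[D]$, $D\in\mathcal D$.
- Its edges are those of the trees $T_0[D]$, and the edges of $L^*,L_1,\dots,L_\ell$ that join different members of $\mathcal D$. Loops are discarded.

Each node of $G'$ carries the charge of the nodes that it contains. The linkage $L^*$ becomes a linkage of $G'$ for the images of the $k$ pairs.

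**Lemma 4.** *For every linkage of $G'$ for these pairs, the nodes that it omits have total charge at most $4(\ell+1)\sum_i\gamma_\alpha(L_i)$.*

*Proof.* Lift the linkage to a linkage $L'$ of $G$, following $F^*$ inside each node of $G'$.

Consider a $t$-cluster $C$ containing $r$ $t$-runs of $L^*$. Let $x$ be the number of charges $c(e)-\lambda(D)$ placed on omitted nodes of $C$ with $\lambda(D)\le t<c(e)$. Each is placed at an end of a $t$-run, so $x\le2r$. If $x>0$, then $C$ strictly contains a bead, so $r\ge2$. Consequently,
$$(r-x/2-1)^+\le(r-1)^+-x/4. \tag{5}$$

Suppose first that $C$ lies in a member of $\mathcal D$. Each tree of (P) lies in one node of $G'$, and $L'$ meets it in at most one subpath. At least $x/2$ of these trees are omitted. So $L'$ has at most $\max\{1,r-x/2\}$ $t$-runs in $C$.

Otherwise, call $C$ *open*; it is revisited by some $L_i$. Twice the number of $t$-runs in $C$ equals the number of path ends in $C$ plus the number of ends in $C$ of edges of weight greater than $t$. The edges of $T_0[D]$, for members $D\subset C$ of $\mathcal D$, have weight at most $t$. Hence $L'$ has at most $r-x/2+y_C/2$ $t$-runs in $C$. Here $y_C$ counts the ends in $C$ of edges of the $L_i$ of weight greater than $t$.

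For $t<\alpha$, the number $o_t$ of open $t$-clusters is at most $\sum_i\nu_t(L_i)$. Therefore
$$\sum_{C\text{ open}} y_C/2\le\sum_i\big(\nu_t(L_i)+o_t\big)\le(\ell+1)\sum_i\nu_t(L_i).$$
For $t\ge\alpha$, the left-hand side is at most the number of edges of the $L_i$ of weight greater than $t$.

Use (5), sum over $C$ and integrate over $t$. If $\mu_0$ is the omitted charge, we obtain
$$\gamma(L')\le\gamma(L^*)-\mu_0/4+(\ell+1)\sum_i\gamma_\alpha(L_i).$$
The optimality of $L^*$ completes the proof. □

### 4.2. Separators

The next lemma holds for arbitrary graphs.

**Lemma 5.** *For every $k$ there are an integer $\theta$ and a number $\varepsilon>0$ with the following property. Let $G'$ have nonnegative node weights and a linkage for $k$ given pairs. Suppose that every such linkage omits weight less than $\varepsilon$. Let $8\theta$ disjoint connected node sets, called blocks, be given, each of weight at least 1. Then there is a set $S$ of fewer than $\theta$ nodes such that no component of $G'-S$ contains more than $6\theta$ blocks.*

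*Proof.* See Appendix A.2. □

We now fix constants that depend only on $k$:
$$m=48\theta+2k,\qquad \Lambda=36m,\qquad \ell=2\theta(m+1),\qquad \beta>64\,\theta m(\ell+1)/\varepsilon .$$

For $\rho>0$, scan each path of $L^*$ and cut it into intervals called *$\rho$-cells*, closing a cell as soon as its charge reaches $\beta\rho$. A cell without its last bead has charge less than $\beta\rho$. At most $k$ cells have total charge less than $\beta\rho$. A node set is *$\rho$-spread* if its nodes lie in distinct $\rho$-cells.

**Lemma 6.** *Fix an $\alpha$-cluster $C$ and a family of $m/2$ $\rho$-cells. Consider the intervals $Q$ for which $G[C]$ contains a linkage of $m/2$ paths, with $\gamma_\alpha\le8m\rho$, that start in $Q$ and end one in each of these cells. There are no $2\theta$ pairwise disjoint such intervals.*

*Proof.* Suppose that $Q_1,\dots,Q_{2\theta}$ are disjoint and have such linkages $L_1,\dots,L_{2\theta}$. The cluster $C$ meets several beads, so it contains every bead that it meets. Join each path end to $L^*$ by a path of $T_0$ inside its bead, called a *connector*. Regard each connector as a further linkage, with $\gamma_\alpha=0$.

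There are at most $\ell$ linkages in all; let $G'$ be their auxiliary graph. By Lemma 4, every linkage of $G'$ for the $k$ pairs omits charge at most $64\theta m(\ell+1)\rho<\varepsilon\beta\rho$.

For an interval $I$, let $\tilde I$ be the set of nodes of $G'$ that meet $L^*[I]$ or a connector in $I$. It is connected and has charge at least $\mu(I)$.

If a node of $G'$ meets several beads, then it contains all of them, and they are consecutive on $L^*$. No member of $\mathcal D$ meets two paths of the same $L_i$. Hence a node of $G'$ cannot contain an entire $Q_i$, or two of the given cells. It therefore meets at most two of the $Q_i$, and at most three of the given cells.

Discard the cells of charge less than $\beta\rho$, and keep every third remaining cell along each path. Their images provide $8\theta$ disjoint blocks. Apply Lemma 5, with the charges divided by $\beta\rho$, to obtain $S$.

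Some $\tilde Q_i$ misses $S$, so it lies in one component of $G'-S$. More than $\theta$ blocks miss $S$ and lie in other components. The members of $\mathcal D$ met by a path of $L_i$ form a connected subgraph of $G'$, and these subgraphs are disjoint for different paths. We thus have more than $\theta$ disjoint connected sets that must all meet $S$, a contradiction. □

## 5. The algorithm

### 5.1. Regions

A *region* is a set of the form
$$\{v\in C':p(v)\le s\}\setminus(D_1\cup\dots\cup D_i),\qquad i\le2m .$$
Here $p$ is a function from Lemma 3 for a cluster $C$ and sets $X,Y,A$ of size at most $m$. The number $s$ is real, and $C'\subseteq C$ and $D_1,\dots,D_i$ are clusters. There are fewer than $2n$ clusters. So there are $n^{O(m)}$ regions, and they can be listed in polynomial time without knowing $L^*$.

Let $Q$ be an interval with $\mu(Q)\le\rho$ and first bead $D$. Define
$$\alpha(Q,\rho)=\rho\,\big(\lceil\lambda(D)/\rho\rceil+3\big).$$
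Write $\alpha=\alpha(Q,\rho)$. By (4), $Q$ lies in one $t$-cluster for every $t\ge\alpha-2\rho$, and every bead $D'$ of $Q$ satisfies $\alpha-\lambda(D')<5\rho$.

We call $Q$ *$\rho$-good* if $\mu(Q)\le\rho$ and its $\alpha$-cluster contains no linkage of $m$ paths, from a subset of $Q$ to a $\rho$-spread set, with $\gamma_\alpha\le8m\rho$.

**Lemma 7.** *There is a constant $N$, depending only on $k$, such that for every $\rho>0$ and every $\rho$-good interval $Q$ there is a region $U$ with the following properties.*

(a) *Every bead is contained in $U$ or disjoint from it. Fewer than $m$ beads of $Q$ are disjoint from $U$.*

(b) *At most $N$ edges of $L^*$ leave $U$.*

(c) *Some set $M\subseteq V(L^*)\setminus U$ with $|M|\le2m$ meets every cluster that meets both $U$ and $V(L^*)\setminus U$.*

(d) *The beads in $U$ can be grouped into at most $N$ sets, each a single bead or a $(\rho/\Lambda)$-good interval.*

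*Proof.* Let $\alpha=\alpha(Q,\rho)$, and let $C$ be the $\alpha$-cluster containing $Q$.

**Choice of the potential.** Let $\omega_i$ be the minimum of $\omega(X,Y)$ over $X\subseteq Q$ and $\rho$-spread $Y\subseteq C$ of size $i$. We have $\omega_1=0$ and $\omega_m>8m\rho$. So there is $j$ with $1\le j<m$ and $\omega_{j+1}-\omega_j>8\rho$, where $\omega_j$ is finite.

Let a linkage $L$ from $X$ to $Y$ attain $\omega_j$. By shortening its paths, we may assume that it meets $Q$ only in $X$.

The beads of $Q$ that miss $X$ form at most $j+1$ maximal intervals. Let $A$ contain one node from the first bead of each. Take $p$ from Lemma 3.

The function $p$ is constant on each of these beads, since they miss $L$. By Lemma 3(b), $p<5\rho$ on $A$. By Lemma 3(c), $p$ increases by at most $c(e)-\lambda(D)$ when $L^*$ enters the next such bead $D$ through an edge $e$. Hence
$$p<6\rho\quad\text{on the beads of } Q \text{ that miss } X. \tag{6}$$

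Call the $j$ $\rho$-cells that meet $Y$, and their beads, *near*. Call the other beads *far*. Lemma 3(a) gives
$$p>8\rho\quad\text{on the far beads in } C. \tag{7}$$

**Choice of the region.** Call a near bead *inner* if it is not the last bead of its cell. The inner beads have total charge less than $m\beta\rho$.

Consider the ordered pairs $(a,b)$ such that $ab$ is an edge of $L^*$ between distinct inner beads $D_a\ni a$ and $D_b\ni b$. By averaging, there is $t\in[\alpha-2\rho,\alpha-\rho]$ such that at most $m\beta$ pairs satisfy
$$\lambda(D_a)\le t<c(ab).$$
Likewise, there is $s\in[6\rho,7\rho]$ such that at most $m\beta$ pairs in $C$ satisfy
$$p(a)\le s<p(a)+c(ab)-\lambda(D_b).$$

Let $C'$ be the $t$-cluster containing $Q$. It strictly contains a bead, so it contains every bead that it meets. Let $U$ be $\{v\in C':p(v)\le s\}$ minus the beads that meet $M_s$.

Property (a) follows from Lemma 3(c) and (6). By (7), all beads in $U$ are near.

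For (b), let $ab\in L^*$ with $a\in U$ and $b\notin U$. Apart from $O(m)$ such edges, both beads are inner and $D_b$ misses $M_s$. If $b\notin C'$, the first displayed condition holds. If $b\in C'$, the second holds by Lemma 3(c). This proves (b).

For (c), consider a cluster that meets both $U$ and its complement. It contains $C'$, or contains a removed bead, or has nodes on both sides of the threshold $s$. In each case it meets $M_s$. For each $v\in M_s$, take the smallest cluster containing $v$ that meets $V(L^*)\setminus U$, if there is one. Put a node of that intersection in $M$. This proves (c).

**Claim 1.** *Let $\alpha'\le\alpha$. If a linkage $L'$ in an $\alpha'$-cluster goes from $U$ to the far beads, then $|L'|\le2m+2\gamma_{\alpha'}(L')/\rho$.*

*Proof.* We may assume that $|L'|\ge2$. The linkage lies in $C$. For $b\in V(L')$, let $D(b)$ be the maximal cluster containing $b$ that $L'$ does not revisit.

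Let $s'\in[7\rho,8\rho]$. By (7), each path of $L'$ has an edge $ab$, taken in the forward direction, with $p(a)\le s'<p(b)$. For all but at most $2m$ paths, $D(b)$ misses $M_{s'}$, and then $s'<p(a)+c(ab)-\lambda(D(b))$. Integrating over $s'$ gives
$$(|L'|-2m)\rho\le\sum_{ab\in L'}\big(c(ab)-\lambda(D(b))\big)^+ .$$
If $\lambda(D(b))\le\tau<c(ab)$, then $b$ starts a $\tau$-run in a $\tau$-cluster that has at least two such runs. There are at most $2\nu_\tau(L')$ of these runs. Use this bound for $\tau<\alpha'$, and count the edges of weight greater than $\tau$ for $\tau\ge\alpha'$. The sum is then at most $2\gamma_{\alpha'}(L')$. □

**Proof of (d).** Put $\rho'=\rho/\Lambda$. By (b) and the bound on the charge of the inner beads, we can group the beads in $U$ into a bounded number of single beads and intervals of charge at most $\rho'$. Let $B$ be one of these intervals.

Repeatedly cut from $B$ its shortest initial interval that is not $\rho'$-good. Each piece cut off consists of a $\rho'$-good interval, possibly empty, and one more bead. The remainder is empty or $\rho'$-good. It suffices to bound the number of pieces cut off.

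By (4), $\alpha(\cdot,\rho')$ takes at most two values on these pieces. Fix one value $\alpha'$. All of $B$ lies in one $\alpha'$-cluster, and $\alpha'<t+4\rho'\le\alpha$. From now on, $\omega$ refers to this cluster and to $\gamma_{\alpha'}$.

Choose $X_0\subseteq B$ and a $\rho'$-spread set $Y_0$ maximizing
$$9m\rho'|X_0|-\omega(X_0,Y_0),$$
and take a linkage attaining $\omega(X_0,Y_0)$. Suppose that $i$ of its paths end in far beads. By maximality and superadditivity, these paths together have $\gamma_{\alpha'}\le9m\rho' i$. Claim 1 gives $i\le2m+i/2$, so $i\le4m$. Each near $\rho$-cell meets at most $\Lambda+2$ $\rho'$-cells. Therefore $|Y_0|\le m(\Lambda+6)$.

Let $Q'$ be a piece with value $\alpha'$. As it is not $\rho'$-good, there are $X_1\subseteq Q'$ and a $\rho'$-spread set $Y_1$, both of size $m$, with $\omega(X_1,Y_1)\le8m\rho'$.

Suppose that $z\in Y_1$ lies in a $\rho'$-cell that misses $Y_0$, and apply Lemma 2. Its first alternative gives $\omega(X_0+x,Y_0+z)\le\omega(X_0,Y_0)+8m\rho'$, contrary to maximality. So the second holds. Since $Y_0-y+z$ is $\rho'$-spread, maximality gives $\omega(X_1,Y_1-z+y)\le\omega(X_1,Y_1)$.

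Repeat this exchange until $Y_1$ lies in the cells that meet $Y_0$. Each cell then contains at most two nodes of $Y_1$: one original node and one node of $Y_0$. Thus $Q'$ has a linkage with $\gamma_{\alpha'}\le8m\rho'$ to $m/2$ distinct cells that meet $Y_0$.

There are at most $2^{m(\Lambda+6)}$ choices for these cells. By Lemma 6, fewer than $2\theta$ pieces share a choice. This proves (d). □

### 5.2. Framework of the algorithm

A *key* consists of a region $U$ and a list $\Pi$ of at most $N+k+2m$ disjoint pairs. Each pair either lies in $U$ or has the form $\{v,v\}$ with $v\notin U$. A *candidate* for the key is a linkage for $\Pi$ whose edges lie in $E(U)$. There are polynomially many keys.

The algorithm stores at most one candidate per key, initially none. The *pool* consists of the single edges, the paths of $T_0$, and the edge sets of the stored candidates. Put $N'=(3m+2)\max\{N,k\}$.

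1. Perform $2+\lceil\log_\Lambda(2c(E)+1)\rceil$ rounds. In each round, for each key $(U,\Pi)$, examine every union of at most $N'$ members of the pool, intersected with $E(U)$. If this is the edge set of a candidate, store it when the key has no stored candidate or when it has a smaller value of $\gamma$.
2. Among the unions of at most $N'$ members of the pool that form a linkage for the $k$ original pairs, choose one minimizing $\gamma$. Complete it to a spanning forest by Kruskal's algorithm.

The running time is polynomial for fixed $k$.

### 5.3. Proof of Theorem 2

Let $U$ and $M$ be as in Lemma 7. Let $\Pi$ consist of the pairs of ends of the components of $L^*[U]$, and the pairs $\{v,v\}$ for $v\in M$. We call $(U,\Pi)$ a *true key*.

We claim that $L^*[U]\cup M$ is the unique candidate for this key that minimizes $\gamma$. Let $J\cup M$ be any candidate. Replacing $L^*[U]$ by $J$ in $L^*$ gives a linkage $L'$ for the original pairs. Compare the contributions of a $t$-cluster $C$ to $\nu_t(L')$ and to $\nu_t(J\cup M)$.

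- If $C$ misses $U$, neither contribution depends on $J$.
- If $C$ misses $V(L^*)\setminus U$, the contributions are equal.
- Otherwise $C$ meets $M$, so both linkages meet $C$. The number of $t$-runs in $C$ is the number of nodes in $C$ minus the number of edges in $C$ of weight at most $t$. So the contributions differ by a constant independent of $J$.

Thus $\gamma(L')-\gamma(J\cup M)$ does not depend on $J$. The claim follows from the uniqueness of $L^*$. In particular, once $L^*[U]\cup M$ is examined for its true key, it is stored permanently.

Call a member of the pool *settled* if it is contained in $L^*$ and never leaves the pool. We prove the following statement by induction on $i\ge-1$.

> After $i+1$ rounds, the edges of $L^*$ inside any $\Lambda^i$-good interval are covered by at most $3m+1$ settled members.

For $i=-1$, the interval has charge zero, since charges are integers. A bead left by two edges of $L^*$ has positive charge, because their weights differ. So the interval has at most two beads, and two paths of $T_0$ and one edge suffice.

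Let $i\ge0$, let $Q$ be $\Lambda^i$-good, and take $U$ from Lemma 7. By Lemma 7(d) and induction, the edges of $L^*[U]$ are covered by at most $N'$ settled members, counting the single edges between the groups. Their union, intersected with $E(U)$, is exactly the edge set of $L^*[U]$. So this set is settled after round $i+1$.

By Lemma 7(a), the other edges of $L^*[Q]$ lie in or leave fewer than $m$ beads. Each of these beads requires one path of $T_0$ and at most two edges. This completes the induction.

Finally, let $\rho=\Lambda^i>2c(E)$. The total charge is less than $\rho$, so the beads of each path of $L^*$ form a single $\rho$-cell. As $m>k$, no $\rho$-spread set has $m$ nodes, and each of these $k$ intervals is $\rho$-good. Hence $L^*$ is examined in Step 2, and the algorithm returns $F^*$. □

## 6. Concluding remarks

We have shown that the problem is polynomial when every node must be connected and only a fixed number of nodes, with bounded types, must be protected. For types in $\{0,1,2,3\}$, this leaves no undecided case among the classes of Corollary 1.

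The algorithm is not practical, since its exponent inherits the constants of graph minor theory. It would be interesting to know whether the ESNDP with positive, bounded types is fixed-parameter tractable in the number of special nodes. Our proof needs the types to be bounded, which the result of Arkin and Hassin for two special nodes does not. Finally, Corollary 1 gives polynomial separation but no explicit system of inequalities for the polytope.

## Appendix A

### A.1. Proof of Lemma 1

By minimality, $H$ is a union of threads. Subdivide every edge once. For each pair in $R$, fix the required paths and regard them as a flow with unit node capacities.

Choose a subdivision node in each thread. By minimality and Menger's theorem, it lies in an $s$–$t$ separator of size $r=\min\{r(s),r(t)\}$ for some $s,t\in R$. This separator has exactly one node on each of the $r$ fixed $s$–$t$ paths, which we call *rails*. It suffices to bound the number of chosen nodes $x_1,x_2,\dots$ that belong to the same pair and lie in this order on the same rail.

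By submodularity, the $s$–$t$ separators of size $r$ are closed under taking the earlier node on each rail. Let $S_i$ be the earliest one containing $x_i$. Let $A_i$ be the component of $H-S_i$ containing $s$, and let $E_i$ be the set of edges meeting $A_i$. Then $A_1\subseteq A_2\subseteq\cdots$.

Give the index $i$ a label that records the following data.

- The set $R\cap A_i$.
- For each rail, which node of $R$, if any, is its node in $S_i$.
- For each rail and each fixed flow, the net inflow through $E_i$ into the node of $S_i$ on that rail.

The number of labels is bounded in terms of $q$ and $\bar r$. Suppose that $i<i'$ have the same label. Then $A_{i'}\setminus A_i$ contains no node of $R$. Delete all edges of $E_{i'}\setminus E_i$ that are not on rails.

We show that every flow can be restored. Keep it on $E_i$ and outside $E_{i'}$. Let $a\in S_i$ and $b\in S_{i'}$ lie on the same rail.

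If $a=b$, the equality of the labels preserves the balance at this node. If $a\ne b$, neither node is in $R$, and the recorded inflow is in $\{-1,0,1\}$. Send it along the rail from $a$ to $b$. All edges at $a$ are in $E_{i'}$, and no edge at $b$ is in $E_i$. Hence both conservation and the node capacities are respected.

Between $x_i$ and $x_{i'}$ the rail has a principal node. This node is not in $R$, so it has degree at least 3, and one of its edges was deleted. This contradicts minimality. Thus the labels are distinct. □

### A.2. Proof of Lemma 5

We use two results of graph minor theory. A *separation* $(A,B)$ of $G'$ has $A\cup B=V(G')$ and no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$. A *tangle of order $\theta$* contains exactly one of $(A,B)$ and $(B,A)$ for each separation of order less than $\theta$, and has no three members with $G'[A_1]\cup G'[A_2]\cup G'[A_3]=G'$.

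**Theorem A** (Robertson and Seymour, 1995, 2012). *For every $k$ there is $w$ such that, if a graph of treewidth greater than $w$ has a linkage for $k$ given pairs, then it has one that omits a node.*

**Theorem B** (Robertson et al., 1994; see Marx et al., 2017). *For every $g$ there is $\theta\ge g$ with the following property. A graph with a tangle of order $\theta$ has a $g\times g$ grid minor such that, for each member $(A,B)$ of the tangle of order less than $g$, the set $A$ does not contain all the branch sets of a row.*

Let $w\ge1$ be given by Theorem A, and put
$$d=2(w+1)+k,\qquad\varepsilon=\frac1{4d},\qquad b_0=1,\qquad b_i=k(b_{i-1}+2),$$
$$a=24(w+1)b_d,\qquad g=(w+1)a .$$
Take $\theta$ from Theorem B. Below, "linkage" means a linkage for the $k$ given pairs. We start with two claims.

**Claim A1.** *Let a graph with a linkage be partitioned into connected parts. There is a linkage $L$ with the following property. Delete the parts that miss $L$. Divide each other part into connected sets, each containing exactly one component of the restriction of $L$ to that part, and contract these sets. The resulting graph $\Gamma$ has treewidth at most $w$.*

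*Proof.* Choose $L$ with as few edges between different parts as possible. It has $|V(\Gamma)|-k$ such edges. A linkage of $\Gamma$ that omits a node has fewer edges than this. It would lift to a linkage with fewer edges between parts, which is impossible. Apply Theorem A. □

**Claim A2.** *Let $L$ be a linkage and $Z$ a connected set that misses $L$. A chain is a nonempty sequence of subpaths of $L$ such that the first is adjacent to $Z$ and consecutive ones are adjacent. Suppose there are $b_i$ chains, each with at most $i$ members, and all members are pairwise disjoint. Then some linkage omits the entire last member of one chain.*

*Proof.* We use induction on $i\ge1$. At least $b_{i-1}+2$ chains have their first member on the same path $P$ of $L$. Choose nodes adjacent to $Z$ in the earliest and the latest of these members. Reroute $P$ through $Z$ between these two nodes.

The interior $Z'$ of the abandoned subpath is connected and misses the new linkage. It contains the first members of $b_{i-1}$ chains. Each member of these chains either lies in $Z'$ or is a subpath of the new linkage.

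If a last member lies in $Z'$, we are done; this always happens when $i=1$. Otherwise, restart each of these chains after its last member in $Z'$, and apply induction with $Z'$. □

Reduce the weights so that each block has weight exactly 1 and all other nodes have weight zero. Suppose that the set $S$ does not exist. Then the separations $(A,B)$ of order less than $\theta$ for which $B\setminus A$ contains more than $6\theta$ blocks form a tangle $\mathcal T$. We will find a linkage that omits weight at least $\varepsilon$.

*Step 1: a connected set avoided by a linkage.* Divide the grid of Theorem B into $(w+1)^2$ subgrids of size $a\times a$. Apply Claim A1, taking as parts the unions of the branch sets of these subgrids, and the remaining single nodes.

A $(w+1)\times(w+1)$ grid has treewidth $w+1$. Hence the resulting linkage $L$ misses the union $Z$ of the branch sets of one subgrid.

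No $(A,B)\in\mathcal T$ of order less than $a$ has $Z\subseteq A$. Otherwise, one of the $a$ rows meeting $Z$ would miss $A\cap B$ and would lie in $A$.

*Step 2: paths from $Z$ to $L$.* Cut $L$ into subpaths of weight in $[1,2)$, called *segments*, leaving a remainder of weight less than 1 on each path. We claim that there are $a$ disjoint paths from $Z$ to first nodes of segments.

If not, Menger's theorem gives a separation $(A,B)$ of order less than $a$, with $Z\subseteq A$ and all the first nodes in $B$. Every segment that meets $A$ meets $A\cap B$. So $A$ has weight less than $2a+k+1\le6\theta$. Therefore $(A,B)\in\mathcal T$, contrary to Step 1.

Removing the initial portions of these paths gives disjoint paths $R_1,\dots,R_a$ in $G'-Z$. Each starts next to $Z$ and ends at the first node of its own segment.

*Step 3: heavy connected sets adjacent to $Z$.* Consider these $a$ segments. For a node $v$ in one of them, look at the last node at or before $v$ in that segment that lies on some $R_j$. If there is one, assign $v$ to $R_j$.

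While some $R_j$ is assigned weight at least 3, delete its last node and recompute the assignment. This reduces its assigned weight by less than 2, and reduces that of no other path.

At the end, each path is assigned weight less than 3. Each shortened path is assigned weight at least 1. The segment of each unshortened path is entirely assigned. So the total assigned weight is at least $a/2$, and at least $a/12$ paths are assigned weight at least $1/4$.

These paths, with their assigned nodes, form disjoint connected sets $T_j$ in $G'-Z$. Each has weight at least $1/4$ and is adjacent to $Z$.

*Step 4: rerouting.* Apply Claim A1 to $G'-Z$, with the sets $T_j$ and the remaining single nodes as parts. The resulting linkage $L'$ meets every $T_j$, since $\varepsilon\le1/4$. It becomes a spanning linkage of a graph $\Gamma$ of treewidth at most $w$. Give each node of $\Gamma$ the weight of the set contracted into it, and identify $T_j$ with its image.

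In a tree decomposition of $\Gamma$ of width at most $w$, the bags meeting $T_j$ form a subtree. Each bag belongs to at most $w+1$ of these subtrees. Since chordal graphs are perfect, at least $a/(12(w+1))=2b_d$ of the subtrees are pairwise disjoint.

Extend them to a partition of the decomposition tree into subtrees. At least $b_d$ of these are adjacent to at most two others. For each of them, let $Y_j$ be the set of nodes of $\Gamma$ that occur only in its bags. The sets $Y_j$ are disjoint, $T_j\subseteq Y_j$, and $Y_j$ has at most $2(w+1)$ neighbors in $\Gamma$. Hence $L'[Y_j]$ has at most $d$ components.

These components cover $T_j$, so one that meets $T_j$ has weight at least $1/(4d)$. Add $Z$ to $\Gamma$ as a single node. Since $T_j$ is connected and adjacent to $Z$, this component is the last member of a chain of at most $d$ components of $L'[Y_j]$.

By Claim A2, some linkage omits one of these last members. It lifts to a linkage of $G'$ that omits weight at least $1/(4d)=\varepsilon$, a contradiction. □
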